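# Trade-Offs between Accuracy and Circulant-Based Preconditioning in Convex Regularization of Periodic Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton systems from half-quadratic image restoration are often preconditioned through a circulant approximation of a Schur complement. We study how well this can work when the regularizer may also be redesigned, subject to a prescribed restoration error. We consider $n\times n$ periodic images with bounded gray levels and total variation, Gaussian noise of standard deviation $\sigma$, and a circulant blur of polynomial order $\nu$. Suppose that a convex $\mathscr C^2$ regularizer, independent of the data, gives a positive definite Hessian and a worst-case mean squared error at most $R$, where $R\ge1/n$ is small. Put $\Gamma=\sigma/(nR^{\nu+3/2})$. Then for some image, with probability at least $9/10$, every positive definite circulant preconditioner leaves a condition number of order at least $\Gamma$ at the minimizer. This remains true after order $1/R$ eigenvalues are discarded at each end of the spectrum. A sub-band half-quadratic regularizer attains $O(1+\Gamma)$ whenever $nR$ is large and $R$ exceeds the minimax rate by a polylogarithmic factor. For a fixed point spread function with nonzero sum, a fixed $\sigma$, and $R=n^{-\vartheta}$ with $2/3<\vartheta<1$, the optimal condition number is therefore of order $n^{3\vartheta/2-1}$. Over separable potentials of first-order differences, the optimum is the square of this.

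**AMS subject classifications:** 65F08, 65F10, 62G05, 94A08

**Key words:** Edge-preserving regularization, half-quadratic regularization, constraint preconditioner, circulant preconditioner, eigenvalue bounds, mean squared error.

## 1. Introduction

An image $x\in\mathbb R^p$ with $p=n^2$ pixels is usually recovered from blurred and noisy data $b=Ax+\eta$ by computing the minimizer $\hat x$ of

$$J(y)=\tfrac12\|Ay-b\|^2+\Phi(y).$$

Here $\|u\|^2=p^{-1}\sum_i|u_i|^2$, gradients and Hessians refer to the corresponding inner product, and the regularization parameter is absorbed in $\Phi$. Edge-preserving regularizers typically have the form

$$\Phi(y)=p^{-1}\sum_{i=1}^r\phi_i\big((Gy)_i\big),\tag{1.1}$$

where $G$ forms first- or second-order differences and the potentials $\phi_i$ are convex. The multiplicative half-quadratic technique [12, 14] writes $\phi_i(t)=\min_z\{zt^2/2+\psi_i(z)\}$. This gives an augmented energy in $(y,z)$ with Hessian

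$$H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}=\begin{bmatrix}A^TA+G^T\operatorname{diag}(z)G&G^T\operatorname{diag}(Gy)\\ \operatorname{diag}(Gy)G&\operatorname{diag}(\psi_i''(z_i))\end{bmatrix}.\tag{1.2}$$

Bai, Huang, Ng and Yang [3] solve the resulting Newton equations by the preconditioned conjugate gradient (PCG) method. Their constraint preconditioner replaces $H_{11}$ by $A^TA+\tau G^TG$, and their experiments use a constant-coefficient Schur complement. They observe clustered spectra, and similar performance for different potentials and parameters. (The $(2,2)$ block printed in [3, (1.11)] has an extra factor $1/2$. We use (1.2), which is what differentiation of [3, (1.8)] gives.)

This approach leaves several things to be tuned: the preconditioner, the potentials, their parameters, and the operator $G$. A quadratic potential makes the preconditioner exact, but it smears the edges. We therefore ask for the smallest condition number that is compatible with a given restoration error.

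Let $R$ bound the worst-case mean squared error over images with bounded gray levels and total variation. Let $\sigma$ be the noise level and $\nu$ the order of the blur. Precise definitions are given in Section 2. The answer is governed by

$$\Gamma=\varepsilon R^{-\nu-3/2},\qquad \varepsilon=\sigma/n.\tag{1.3}$$

The value $\Gamma=1$ corresponds to the error $\varepsilon^{2/(2\nu+3)}$ of a well-tuned low-pass inverse filter. Thus $\Gamma$ measures the gain over linear filtering.

For small $R\ge1/n$, we prove a lower bound of order $\Gamma$ for all admissible convex regularizers and all positive definite circulant preconditioners, even those chosen after the data are seen. Regularizers built from differences obey larger lower bounds. For a fixed point spread function with nonzero sum, a fixed $\sigma$, and $R=n^{-\vartheta}$ with $2/3<\vartheta<1$, Theorems 3.1 and 4.1 give the following orders as $n\to\infty$.

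| Regularizers | Lower bound | Attained by |
|---|---|---|
| all admissible convex $\Phi$ | $n^{3\vartheta/2-1}$ | potentials of frequency sub-bands |
| (1.1), first-order differences | $n^{3\vartheta-2}$ | a rounded Huber potential plus a quadratic |
| (1.1), second-order differences | $n^{6\vartheta-4}$ | sharpness not claimed |

In this range, a change of $G$ can reduce the best condition number available with first-order differences to its square root. No admissible regularizer can reduce it further.

The closest earlier results are of two kinds. On the numerical side, preconditioners for a given restoration model are studied in [1, 2, 3, 6], and limits of circulant-like preconditioning for given multilevel Toeplitz matrices are proved in [16]. These works impose no accuracy requirement on the model.

On the statistical side, linear estimators are known to be suboptimal over total variation classes [11, 15], and nearly optimal nonlinear estimators are given in [9, 13]. Shift-invariant quadratic regularization is the case of condition number one, and our lower bound extends its suboptimality to every condition number. Trade-offs between computation and accuracy for particular families of relaxations appear in [4, 7]. Barriers for general convex penalties in random-design regression appear in [5]. We know of no earlier bound on preconditioned spectra that follows from accuracy alone.

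Section 2 fixes the setting and reduces the constraint preconditioner to its Schur complement. Section 3 proves the lower bounds. Section 4 analyzes two regularizers that attain them, and Section 5 contains concluding remarks.

## 2. The constraint preconditioning and its reduction

Images are indexed by $\mathbb Z_n^2$, and $\langle u,v\rangle=p^{-1}\sum_iu_i\bar v_i$. The vectors

$$e_k(i)=\exp(2\pi\mathrm i\,k\cdot i/n),\qquad k\in\mathbb Z^2\cap(-n/2,n/2]^2,$$

form an orthonormal basis of $\mathbb C^p$. A real matrix is *circulant* if it is diagonal in this basis. We put $|k|=\max(|k_1|,|k_2|)$. For a set $Q$ of frequencies, $E_Q$ is the span of $\{e_k:k\in Q\}$, and $\Pi_Q$ is the orthogonal projector onto $E_Q$.

Let $U_1,U_2$ be the cyclic shifts and $D_j=n(U_j-I)$. The eigenvalue of $D_j$ at $e_k$ has modulus between $4|k_j|$ and $2\pi|k_j|$. With $\|u\|_1=p^{-1}\sum_i|u_i|$, define

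$$\mathrm{TV}(x)=\|D_1x\|_1+\|D_2x\|_1,\qquad \mathcal X=\{x\in[0,1]^p:\mathrm{TV}(x)\le1\}.$$

The entries of $\eta$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The blur is circulant, $Ae_k=a_ke_k$, and there are $\nu\ge0$ and $\mu\in(0,1/4]$ such that

$$|a_k|\le\mu^{-1}(1+|k|)^{-\nu}\ \text{ for all }k,\qquad |a_k|\ge\mu(1+|k|)^{-\nu}\ \text{ for }|k|\le\mu n.\tag{2.1}$$

Any fixed finite point spread function with nonzero sum satisfies (2.1) with $\nu=0$, because its symbol is continuous and nonzero at the origin. This includes both blurs tested in [3]. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\nu$, $\mu$ and, where it occurs, the order $s$ defined below.

We call $\Phi$ *admissible* if it is convex and $\mathscr C^2$, if $J$ has a minimizer for every $b$, and if

$$B(y)=A^TA+\nabla^2\Phi(y)$$

is symmetric positive definite (SPD) for every $y$. The regularizer may depend on $A$, $n$, $\sigma$ and $R$, but not on $b$. Its error is

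$$\mathcal R(\Phi)=\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|^2.$$

A *difference regularizer of order $s\ge1$* is one of the form

$$\Phi(y)=p^{-1}\sum_{j=0}^s\sum_i\phi_{j,i}\big((G_jy)_i\big),\qquad G_j=D_1^jD_2^{s-j},\tag{2.2}$$

with arbitrary convex $\mathscr C^2$ potentials, some of which may vanish.

For SPD matrices $X$ and $Y$, let $\kappa_q(X,Y)$ be the ratio of the $(q+1)$th largest to the $(q+1)$th smallest eigenvalue of $Y^{-1}X$. Thus $\kappa_0$ is the usual condition number, while $\kappa_q$ ignores $q$ outliers at each end. Set

$$\kappa_q^*(B)=\inf\{\kappa_q(B,L):L\text{ is SPD and circulant}\}.$$

Our first theorem connects this quantity with constraint preconditioners

$$M=\begin{bmatrix}M_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix},\qquad S=M_{11}-H_{12}H_{22}^{-1}H_{21}.$$

**Theorem 2.1.** *Let $\Phi$ in (1.1) be admissible, and let $z$ minimize the augmented energy for the given $y$. Suppose that each $\psi_i$ is $\mathscr C^2$ near $z_i$, with $\psi_i''(z_i)>0$. Write $B=B(y)$, and let $q<p/2$.*

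(a) *If $L/\gamma\preceq S\preceq L$ for an SPD circulant $L$, then $\kappa_q(H,M)\ge\kappa_q^*(B)/\gamma$.*

(b) *If $G^TG$ is circulant and $M_{11}=A^TA+\tau G^TG$, with $\tau>0$ and $\tau\ge2\max_i(Gy)_i^2/\psi_i''(z_i)$, then* (a) *applies with $\gamma=2$.*

(c) *If $B\preceq S\preceq KB$, then the eigenvalues of $M^{-1}H$ lie in $[1/K,1]$.*

*Proof.* With $t=(Gy)_i$, we have $\psi_i'(z_i)=-t^2/2$ and $\phi_i'(t)=z_it$. Differentiation gives $\phi_i''(t)=z_i-t^2/\psi_i''(z_i)$, so $B=H_{11}-H_{12}H_{22}^{-1}H_{21}$. The same block elimination takes $H$ to $\operatorname{diag}(B,H_{22})$ and $M$ to $\operatorname{diag}(S,H_{22})$. Hence, as in [3, Theorem 2.2], the spectrum of $M^{-1}H$ consists of $r$ ones and the spectrum of $S^{-1}B$. This proves (c), and it gives $\kappa_q(H,M)\ge\kappa_q(B,S)$.

Under the hypothesis of (a), the Courant–Fischer theorem gives $\lambda_j(L^{-1}B)\le\lambda_j(S^{-1}B)\le\gamma\lambda_j(L^{-1}B)$ for all $j$. This proves (a).

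In (b), $M_{11}$ is SPD because $B\succ0$ forces $\ker A\cap\ker G=\{0\}$. Moreover $0\preceq H_{12}H_{22}^{-1}H_{21}\preceq\frac\tau2G^TG$, so $M_{11}/2\preceq S\preceq M_{11}$. □

The lower bound on $\tau$ in (b) is among the hypotheses of [3, Theorem 3.2(b)]. With periodic boundary conditions, the Schur complement used in [3, Section 4] falls under (a), with $\gamma=1$, whenever it is positive definite.

## 3. Lower bounds

In this section $\Phi$ is admissible and $B=B(\hat x)$. We show that noise suppression forces $B$ to be large on most of a frequency band. Edge preservation forces every circulant matrix lying essentially below $B$ to be small on most of the same band.

By the implicit function theorem, $b\mapsto\hat x$ is $\mathscr C^1$ with derivative $B^{-1}A^T$. Hence $b\mapsto A\hat x$ has derivative

$$P=AB^{-1}A^T,$$

and $0\preceq P\preceq I$ because $B\succeq A^TA$. We write

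$$\beta_k=\langle B^{-1}e_k,e_k\rangle,\qquad Q_\ell=\{\ell+1,\dots,2\ell\}^2.$$

The effect of the noise is captured by an inequality of Cramér–Rao type.

**Lemma 3.1.** *Let $x$ be a bounded random image, independent of $\eta$, with $\mathbb E\|\hat x-x\|^2\le R$. Then*

$$\sum_k\big(\mathbb E[|a_k|\beta_k]\big)^2\le R/\varepsilon^2.\tag{3.1}$$

*Moreover, for each integer $1\le\ell\le\mu n/2$, the following holds with probability at least $19/20$. Every subspace of $E_{Q_\ell}$ of dimension at least $\ell^2/2$ contains a unit vector $v$ with*

$$\langle Bv,v\rangle\gtrsim\varepsilon\ell^{1-\nu}/\sqrt R.$$

*Proof.* The map $b\mapsto A\hat x$ is Lipschitz, so Gaussian integration by parts (Stein's identity [17]) gives

$$\mathbb E\Big[\langle A(\hat x-x),e_k\rangle\overline{\langle\eta,e_k\rangle}\Big]=\varepsilon^2\,\mathbb E\langle Pe_k,e_k\rangle=\varepsilon^2\,\mathbb E[|a_k|^2\beta_k].$$

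Since $\mathbb E|\langle\eta,e_k\rangle|^2=\varepsilon^2$, the left side has modulus at most $\varepsilon|a_k|\,(\mathbb E|\langle\hat x-x,e_k\rangle|^2)^{1/2}$. For $a_k\ne0$, divide by $\varepsilon^2|a_k|$, square, and sum. This gives (3.1).

By (2.1), (3.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{k\in Q_\ell}\beta_k\lesssim\ell^{1+\nu}\sqrt R/\varepsilon.$$

By Markov's inequality, the sum is at most $20$ times its mean with probability at least $19/20$.

Let $\lambda$ be the largest Rayleigh quotient of $B$ on a subspace as in the statement. Each unit vector $v$ in it satisfies $\langle B^{-1}v,v\rangle\ge1/\langle Bv,v\rangle\ge1/\lambda$. Taking the trace of the compression of $B^{-1}$ to $E_{Q_\ell}$, we get $\sum_{k\in Q_\ell}\beta_k\ge\ell^2/(2\lambda)$. The claim follows. □

For the effect of the edges we use a thin strip of small squares with independent contrasts. Families of this kind are standard in minimax theory. Let $80\le m\le\mu n/2$ be an integer, and put

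$$h=\lfloor n/(4m)\rfloor,\qquad d=\lceil2\nu\rceil,\qquad T=(I-U_1^h)^d,\qquad\rho=2^{-d-1}h/n\asymp1/m.$$

For $1\le j\le m$, let $\chi_j$ equal $n/h$ on the square $\{1,\dots,h\}\times\{(j-1)h+1,\dots,jh\}$ and zero elsewhere. These images are orthonormal. With independent $\theta_j$, uniform on $[0,2\pi)$, set

$$x(\theta)=\tfrac12\mathbf 1+\rho\sum_{j=1}^m\cos\theta_j\,T\chi_j.\tag{3.2}$$

The matrix $T$ increases the maximum norm and the total variation by a factor of at most $2^d$. The indicator of an $h\times h$ square has total variation $4h/n\le1/m$. Hence $x(\theta)\in\mathcal X$.

**Lemma 3.2.** *For every $\zeta\in(0,1)$ there is a $\delta=\delta(\zeta,\nu,\mu)\in(0,1)$ with the following property. Suppose that $\mathcal R(\Phi)\le\delta^2/m$ and $x=x(\theta)$. Then, with probability at least $19/20$, every SPD circulant $L$ for which $L^{-1}B$ has at most $\delta m$ eigenvalues below one satisfies*

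$$|\Omega|\le\zeta m^2,\qquad\text{where }\ \Omega=\{k\in Q_m:\langle Le_k,e_k\rangle>|a_k|^2/\delta\}.$$

*Proof.* The implied constants in this proof do not depend on $\delta$. The eigenvalue of $T$ at $e_k$ has modulus $|2\sin(\pi k_1h/n)|^d\lesssim\min(1,|k|/m)^d$. Since $d\ge2\nu$,

$$\|AT\|\lesssim m^{-\nu},\qquad\|A^TAT\|\lesssim m^{-2\nu}.\tag{3.3}$$

For $k\in Q_m$, both $k_1h/n$ and $k_2h/n$ lie in $[1/8,1/2]$, and

$$|\langle\chi_j,e_k\rangle|=\frac1{nh}\prod_{i=1}^2\frac{\sin(\pi k_ih/n)}{\sin(\pi k_i/n)}\ge\frac{4h}{\pi^2n}.$$

Thus the vectors $v_j=AT\chi_j$ satisfy $|\langle v_j,e_k\rangle|\gtrsim m^{-\nu-1}$ on $Q_m$. Define

$$\Sigma u=\sum_j\sin^2\theta_j\,\langle u,v_j\rangle v_j,\qquad\Delta=\operatorname{tr}\big((I-P)\Sigma\big)\ge0.$$

By (3.3) and the orthonormality of the $\chi_j$, we have $\|\Sigma\|\lesssim m^{-2\nu}$ and $\operatorname{tr}\Sigma\lesssim m^{1-2\nu}$.

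For fixed $\eta$, the derivative of $A(\hat x-x)$ with respect to $\theta_j$ is $\rho\sin\theta_j\,(I-P)v_j$. Take its inner product with $\sin\theta_j\,v_j$, integrate by parts in $\theta_j$, and sum over $j$. This gives

$$\rho\,\mathbb E\Delta=-\mathbb E\Big\langle\hat x-x,\ A^TAT\sum_j\cos\theta_j\,\chi_j\Big\rangle\lesssim\frac\delta{\sqrt m}\,m^{-2\nu}\sqrt m.$$

Hence $\Delta\lesssim\delta m^{1-2\nu}$ with probability at least $39/40$. The variable $\sum_j\sin^2\theta_j$ has mean $m/2$ and variance $m/8$. It is therefore at least $m/4$ with probability at least $1-2/m\ge39/40$, and in that case

$$\langle\Sigma e_k,e_k\rangle\gtrsim m^{-2\nu-1}\qquad(k\in Q_m).\tag{3.4}$$

Assume that both events occur, and let $L$ be as in the statement. The matrix $L^{1/2}B^{-1}L^{1/2}$ has at most $\delta m$ eigenvalues above one. So $B^{-1}\preceq L^{-1}+Z$ for some $Z\succeq0$ of rank at most $\delta m$. The subspace

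$$\mathcal Y=\{u\in E_\Omega:ZA^Tu=0\}$$

has codimension at most $\delta m$ in $E_\Omega$. For $u\in\mathcal Y$, the definition of $\Omega$ gives

$$\langle Pu,u\rangle\le\langle L^{-1}A^Tu,A^Tu\rangle\le\delta\|u\|^2.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal Y$. Then $\|\Pi P\|\le\|\Pi P^{1/2}\|\le\sqrt\delta$. Writing $v=Pv+(I-P)v$ and using $(I-P)^2\preceq I-P$, we obtain

$$\|\Pi v\|^2\le2\delta\|v\|^2+2\langle(I-P)v,v\rangle\qquad\text{for all }v.$$

Apply this to $v=\sin\theta_j\,v_j$ and sum over $j$. Together with (3.4), this yields

$$|\Omega|\,m^{-2\nu-1}\lesssim\operatorname{tr}(\Pi_\Omega\Sigma)\le\delta m\|\Sigma\|+2\delta\operatorname{tr}\Sigma+2\Delta\lesssim\delta m^{1-2\nu}.$$

Thus $|\Omega|\lesssim\delta m^2$, and it suffices to take $\delta$ small. □

Combining the two lemmas gives the main result.

**Theorem 3.1.** *Assume (2.1), and fix an integer $s\ge1$. There is a constant $c=c(\nu,\mu,s)>0$ with the following property. Let $1/n\le R\le c$ and $q=\lfloor c/R\rfloor$, and let $\Phi$ be admissible with $\mathcal R(\Phi)\le R$.*

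(a) *For some $x\in\mathcal X$, with probability at least $9/10$,*

$$\kappa_q^*(B(\hat x))\ge c\,\Gamma.$$

(b) *Suppose in addition that $\Phi$ has the form (2.2) and that $R^{1+\nu}\ge\varepsilon$. Then for some $x\in\mathcal X$, with probability at least $9/10$,*

$$\kappa_q^*(B(\hat x))\ge c\,\Gamma^{2(s+\nu)/(1+\nu)}.$$

*For first-order differences, the exponent in* (b) *is $2$.*

*Proof.* Take $\zeta=1/(16(s+1))$, let $\delta$ be given by Lemma 3.2, and put $m=\lfloor\min(\delta^2,\mu/2)/R\rfloor$. If $c$ is small, then

$$80\le m\le\mu n/2,\qquad m\asymp1/R,\qquad R\le\delta^2/m,\qquad q\le\delta m.$$

We prove each bound for the random image (3.2), on the intersection of the event of Lemma 3.2 with the event of Lemma 3.1 for one value of $\ell$. This intersection has probability at least $9/10$. By Fubini's theorem, the same then holds for some fixed $\theta$.

Let $L$ be any SPD circulant. Scale it so that the $(q+1)$th smallest eigenvalue of $L^{-1}B$ is one, and put $K=\kappa_q(B,L)\ge1$. Lemma 3.2 gives $|\Omega|\le\zeta m^2$. Also, $\langle Bu,u\rangle\le K\langle Lu,u\rangle$ on a subspace $\mathcal W\subset\mathbb C^p$ of codimension $q$. Consequently

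$$\langle Bu,u\rangle\lesssim Km^{-2\nu}\|u\|^2\qquad\text{for }u\in\mathcal W\cap E_{Q_m\setminus\Omega}.\tag{3.5}$$

(a) The subspace in (3.5) has dimension at least $(1-\zeta)m^2-q\ge m^2/2$. Lemma 3.1 with $\ell=m$ gives $K\gtrsim\varepsilon m^{1+\nu}/\sqrt R\asymp\Gamma$.

(b) Here $B=A^TA+\sum_{j=0}^sG_j^TW_jG_j$ with diagonal $W_j\succeq0$. Diagonal matrices commute with modulations, and we use this to move (3.5) to lower frequencies. Put

$$\ell=\big\lceil(C_1\sqrt R/\varepsilon)^{1/(1+\nu)}\big\rceil,$$

where $C_1\ge1$ is fixed below. The assumption $\varepsilon\le R^{1+\nu}$ gives $\sqrt R/\varepsilon\ge R^{-\nu-1/2}\ge1$. Hence

$$\ell^2\ge1/R,\qquad(m/\ell)^{1+\nu}\asymp\Gamma/C_1.\tag{3.6}$$

In particular $q\le4\zeta\ell^2$ if $c$ is small. If $\ell>m$, then $\Gamma\lesssim C_1$, and the claim follows from $K\ge1$. So assume $\ell\le m$.

The square $Q_m$ contains at least $m^2/(4\ell^2)$ disjoint translates of $Q_\ell$. One of them, $Q'=Q_\ell+k'$, contains at most $4\zeta\ell^2$ points of $\Omega$. Therefore $\mathcal Z=\mathcal W\cap E_{Q'\setminus\Omega}$ has codimension at most $8\zeta\ell^2$ in $E_{Q'}$.

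The unitary matrix $V=\operatorname{diag}(e_{k'})$ maps $E_{Q_\ell}$ onto $E_{Q'}$ and commutes with every $W_j$. Each $G_j$ acts bijectively on both spaces. Its singular values are of order $\ell^s$ on the first and of order $m^s$ on the second. It follows that

$$\mathcal Z'=\{v\in E_{Q_\ell}:VG_jv\in G_j\mathcal Z\ \text{ for }0\le j\le s\}$$

has codimension at most $8(s+1)\zeta\ell^2=\ell^2/2$ in $E_{Q_\ell}$.

For a unit vector $v\in\mathcal Z'$, write $VG_jv=G_ju_j$ with $u_j\in\mathcal Z$. Then $\|u_j\|\lesssim(\ell/m)^s$, and (3.5) gives

$$\langle W_jG_jv,G_jv\rangle=\langle W_jG_ju_j,G_ju_j\rangle\le\langle Bu_j,u_j\rangle\lesssim Km^{-2\nu}(\ell/m)^{2s}.$$

Since $\|Av\|^2\lesssim\ell^{-2\nu}$, Lemma 3.1 applied to $\mathcal Z'$ yields

$$C_1\le\frac{\varepsilon\ell^{1+\nu}}{\sqrt R}\lesssim1+K(\ell/m)^{2s+2\nu}.$$

The implied constant does not depend on $C_1$. Taking $C_1$ to be at least twice this constant, we get $K\ge(m/\ell)^{2s+2\nu}$. Now (3.6) completes the proof. □

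We remark that, by interlacing, these bounds also apply to the condition number of any SPD preconditioner that differs from an SPD circulant by a matrix of rank at most $q$.

The obstruction is not peculiar to the images (3.2). If outliers are counted, a single disc at an unknown position gives almost the same bound, even for a regularizer designed for that disc. Let $f$ be the indicator of a disc of radius $1/4$ in the unit torus, with Fourier coefficients $f_k$. For odd $n$ and $t$ uniform in $[0,1)^2$, let

$$x(t)=\sum_{|k|<n/2}f_k\exp(-2\pi\mathrm i\,k\cdot t)\,e_k$$

be the band-limited image of the translated disc.

**Theorem 3.2.** *Assume (2.1) with $\nu=0$, and let $n$ be odd. There is a constant $c=c(\mu)>0$ with the following property. Let $1/n\le R\le c$ and $x=x(t)$. If $\Phi$ is admissible, $\mathbb E\|\hat x-x\|^2\le R$, and $\kappa_0^*(B(\hat x))\le K$ almost surely, then*

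$$K\ge c\,\Gamma(\log n)^{-1/4}.$$

*Proof.* The classical decay of the Bessel function $J_1$ gives $|f_k|\lesssim|k|^{-3/2}$ for $k\ne0$. Applying Parseval's identity to the difference between the disc and its translate by $(\tau,0)$, we get

$$\sum_{k\in\mathbb Z^2}\sin^2(\pi k_1\tau)|f_k|^2\gtrsim\tau\qquad(0<\tau\le1/4).$$

The terms with $|k|<m$ contribute $O(\tau^2m)$, and those with $|k|>C_2m$ contribute $O(1/(C_2m))$. Take $\tau$ to be a small multiple of $1/m$, and then take the absolute constant $C_2$ large. For $Q=\{m\le|k|\le C_2m\}$ we obtain

$$F:=\sum_{k\in Q}|f_k|^2\gtrsim1/m.$$

Choose an integer $m\asymp1/R$ so that $F\ge4R$ and $C_2m\le\mu n$.

Let $y(t)\in E_Q$ be the solution of $-(\partial_1^2+\partial_2^2)y=\Pi_Qx(t)$ with mean zero in $t$, where $\partial_j=\partial/\partial t_j$. Since $\partial_j\hat x=B^{-1}A^TA\,\partial_jx$, integration by parts in $t$ gives

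$$\mathbb E\sum_{j=1}^2\langle B^{-1}A^TA\,\partial_jx,\partial_jy\rangle=\mathbb E\langle\hat x,\Pi_Qx\rangle\ge F-\sqrt{RF}\gtrsim1/m.\tag{3.7}$$

If $L\preceq B\preceq K'L$ with $L$ circulant, then $B^{-1}\preceq L^{-1}$ and $\langle L^{-1}e_k,e_k\rangle\le K'\beta_k$. Hence, almost surely,

$$\langle B^{-1}u,u\rangle\le K\sum_k\beta_k|\langle u,e_k\rangle|^2\qquad\text{for all }u.$$

Apply the Cauchy–Schwarz inequality to (3.7), then this estimate, and then (3.1). We obtain

$$\frac1m\lesssim K\Big(\sum_{k\ne0}\frac{\mathbb E[|a_k|\beta_k]}{|k|}\Big)^{1/2}\Big(\sum_{k\in Q}\frac{\mathbb E[|a_k|\beta_k]}{m^5}\Big)^{1/2}\lesssim K\,\frac{\sqrt R}{\varepsilon}\,\frac{(\log n)^{1/4}}{m^2}.$$

Since $m\asymp1/R$, this is the claim. □

## 4. Two specific regularizers

For an integer $1\le N\le n/4$, let $\Pi_{<N}$ be the projector onto the frequencies $|k|<N$. Put

$$\Pi_0=\Pi_{<1},\qquad\Pi_j=\Pi_{<2^j}-\Pi_{<2^{j-1}}\quad(j\ge1).$$

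The Dirichlet kernel estimate gives a number $\Lambda\ge1$, with $\Lambda\lesssim\log^2n$, that bounds all these projectors in the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We also need a discrete Jackson inequality.

**Lemma 4.1.** *For $x\in\mathcal X$,*

$$\|x-\Pi_{<N}x\|^2\le1/N,\qquad\|\Pi_jx\|^2\le2^{1-j},\qquad\|\Pi_jx\|_1\le2^{1-j}\Lambda.$$

*Proof.* Let $\pi_i$, $-n/2<i\le n/2$, be the Fejér–Korovkin probability weights, proportional to

$$\Big|\sum_{l=1}^N\sin\frac{\pi l}{N+1}\,\exp(2\pi\mathrm i\,li/n)\Big|^2.$$

Orthogonality gives $\sum_i\pi_i\cos(2\pi i/n)=\cos(\pi/(N+1))$, so $\sum_i\pi_i\sin^2(\pi i/n)=\sin^2(\pi/(2N+2))$. Since $|\sin(\pi i/n)|\ge2|i|/n$, we get $\sum_i\pi_i|i|/n\le1/N$.

The image $u=\sum_{i,i'}\pi_i\pi_{i'}U_1^iU_2^{i'}x$ has entries in $[0,1]$ and lies in the range of $\Pi_{<N}$. It satisfies

$$\|x-u\|^2\le\|x-u\|_1\le\mathrm{TV}(x)/N.$$

This proves the first bound. For $j\ge1$, the others follow from $\Pi_jx=\Pi_j(x-u)$ with $N=2^{j-1}$. For $j=0$ they are trivial. □

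Let $\varphi$ be even, convex and $\mathscr C^2$, with

$$\varphi(0)=0,\qquad\varphi''\le1,\qquad|\varphi'|\le1,\qquad|\varphi'(t)-t|\le t^2.\tag{4.1}$$

The potentials $|t|-\log(1+|t|)$, $\sqrt{1+t^2}-1$ and $\log\cosh t$ considered in [3] all qualify. Define

$$\Psi_{w,\alpha}(u)=p^{-1}w\alpha^2\sum_i\varphi(u_i/\alpha).$$

The Hessian of $\Psi_{w,\alpha}$ lies between $0$ and $wI$, and its gradient has maximum norm at most $w\alpha$. For a power of two $m$, we consider the following choices.

(a) The sub-band regularizer
$$\Phi_{\rm a}(y)=\frac\omega2\|y-\Pi_{<m}y\|^2+\sum_{j=0}^{\log_2m}\Psi_{w_j,\alpha_j}(\Pi_jy).$$

(b) The first-order difference regularizer
$$\Phi_{\rm b}(y)=\sum_{j=1}^2\Big(\frac\omega2\|D_jy\|^2+\Psi_{w,\alpha}(D_jy)\Big),$$
where $\varphi$ is a rounded Huber function, meaning that it also equals $t^2/2$ for $|t|\le1/2$.

Choice (a) borrows level-dependent thresholds from [10], translation invariance from [8], and the decoupling of a convolution over Shannon sub-bands from [18]. The point of the next theorem is how little curvature these regularizers need.

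**Theorem 4.1.** *Assume (2.1). There is a constant $C=C(\nu,\mu)$ such that the following holds for $C/n\le R\le1$.*

(a) *Suppose that $R^{1+\nu}\ge C\varepsilon\log^6n$. Then the parameters of $\Phi_{\rm a}$ can be chosen so that it is admissible, $\mathcal R(\Phi_{\rm a})\le R$, and one SPD circulant $L$ satisfies*

$$B(y)\preceq L\preceq(1+C\Gamma)B(y)\qquad\text{for all }y.$$

(b) *Suppose that $\Gamma\ge1$ and $C\,\Gamma^{(1+2\nu)/(1+\nu)}\sqrt R\,\log^3n\le1$. Then the same holds for $\Phi_{\rm b}$, with $1+C\Gamma^2$ in place of $1+C\Gamma$.*

*Proof.* Let $m$ be the power of two in $[C_0/R,2C_0/R)$. In both cases we prove $\mathcal R(\Phi)\lesssim1/m$, with an implied constant independent of $C_0$ and $C$. We fix $C_0\ge1$ above that constant. We then take $C$ so large that $m\le\mu n$ and that (4.2) or (4.3) below holds. Admissibility will follow from the uniform lower bound on $B(y)$.

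(a) The hypothesis gives

$$\varepsilon m^{1+\nu}\log^6n\le1.\tag{4.2}$$

Let $x_j=\Pi_jx$ and $\eta_j=\Pi_jA^T\eta$. Every entry of $\eta_j$ is Gaussian with variance $\sigma_j^2=\mathbb E\|\eta_j\|^2\asymp\varepsilon^24^{j(1-\nu)}$. Set

$$K=\varepsilon m^{\nu+3/2},\qquad w_j=K\mu^24^{-j\nu},\qquad w_j\alpha_j=16\Lambda\sigma_j\sqrt{\log n}.$$

With $L_0=A^TA+\omega(I-\Pi_{<m})$ and $L=L_0+\sum_jw_j\Pi_j$, condition (2.1) gives

$$L_0\preceq B(y)\preceq L\preceq(1+K)L_0.$$

Since $K\le C\Gamma$, it remains to bound the error.

The minimization splits over the ranges of the projectors. On the range of $I-\Pi_{<m}$, the solution is obtained by applying $(A^TA+\omega I)^{-1}A^T$ to the data. By Lemma 4.1, its mean squared error is at most $1/m+\sigma^2\|A\|^2/\omega^2$. We choose $\omega$ so that this is at most $2/m$.

On the range of $\Pi_j$, the solution $\hat x_j$ minimizes

$$\tfrac12\|A(y-x_j)\|^2+F(y),\qquad F(y)=\Psi_{w_j,\alpha_j}(y)-\langle\eta_j,y\rangle.$$

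Except with probability at most $2n^{-6}$, we have $\|\eta_j\|_\infty\le4\sigma_j\sqrt{\log n}=w_j\alpha_j/(4\Lambda)$. On this event, consider the compact convex set

$$\mathcal K=\{\xi\in\Pi_j\mathbb R^p:\ \|\xi\|_\infty\le\alpha_j/(2\Lambda),\ \|\xi\|\le2\|\eta_j\|/w_j\}.$$

For $\xi\in\mathcal K$, (4.1) gives $|\xi_i-\alpha_j\varphi'(\xi_i/\alpha_j)|\le|\xi_i|/(2\Lambda)$. Hence the continuous map

$$\xi\mapsto\eta_j/w_j+\Pi_j\big(\xi-\alpha_j\varphi'(\xi/\alpha_j)\big)$$

sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $\xi$. This point satisfies $w_j\alpha_j\Pi_j\varphi'(\xi/\alpha_j)=\eta_j$, so it minimizes $F$ on the range of $\Pi_j$.

The function $F$ is $2w_j\alpha_j$-Lipschitz for $\|\cdot\|_1$. Comparing $\hat x_j$ with $x_j+\xi$ therefore gives

$$\tfrac12\|A(\hat x_j-x_j)\|^2\le\tfrac12\|A\xi\|^2+F(x_j+\xi)-F(\xi)\le\tfrac12\|A\xi\|^2+2w_j\alpha_j\|x_j\|_1.$$

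On this band $|a_k|\asymp2^{-j\nu}$. By Lemma 4.1,

$$\|\hat x_j-x_j\|^2\lesssim\|\eta_j\|^2/w_j^2+\varepsilon2^{j\nu}\log^{9/2}n.$$

The first term on the right has mean of order $\varepsilon^24^{j(1+\nu)}/K^2$.

For any $\eta$, comparison with $y=0$ gives $\|A\hat x_j\|\le2\|\Pi_jb\|$, so $\|\hat x_j-x_j\|\lesssim1+2^{j\nu}\|\Pi_j\eta\|$. By (4.2), this has fourth moment $O(1)$. The exceptional event therefore contributes $O(n^{-3})$ to the mean squared error.

Summing over the $O(\log n)$ bands and using (4.2), we conclude that

$$\mathcal R(\Phi_{\rm a})\lesssim\frac1m+\frac{\varepsilon^2m^{2+2\nu}}{K^2}+\varepsilon m^\nu\log^6n\lesssim\frac1m.$$

(b) Let $D$ stack $D_1$ and $D_2$, so that $\|Du\|^2=\|D_1u\|^2+\|D_2u\|^2$. Set

$$K=\varepsilon^2m^{2\nu+3},\qquad\omega=m^{-2-2\nu},\qquad w=K\omega=\varepsilon^2m,\qquad\ell=w^{-1/(2+2\nu)}.$$

The hypotheses give $1\le K\le C\Gamma^2$ and

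$$\varepsilon m^{1+2\nu}\ell^{-\nu}\log^3n=K^{(1+2\nu)/(2+2\nu)}m^{-1/2}\log^3n\le1.\tag{4.3}$$

Since $K\ge1$, we have $\ell\le m$. Then (4.3) gives $\varepsilon m\le1$, so $\ell\ge1$.

Put $L_0=A^TA+\omega D^TD$ and $L=L_0+wD^TD$. Again $L_0\preceq B(y)\preceq L\preceq(1+K)L_0$. Treating $|k|\le m$ and $|k|>m$ separately shows that

$$\lambda_{\min}(L_0)\gtrsim m^{-2\nu}.\tag{4.4}$$

Let $\xi=L^{-1}A^T\eta$. The eigenvalues of $L$ are at least $|a_k|^2+16w|k|^2$. Splitting the sums at $|k|=\ell$, we find

$$\mathbb E\|\xi\|^2\lesssim\varepsilon^2\Big(\sum_{|k|\le\ell}(1+|k|)^{2\nu}+w^{-2}\sum_{|k|>\ell}|k|^{-2\nu-4}\Big)\lesssim\varepsilon^2\ell^{2+2\nu}=\frac1m,$$

$$\mathbb E\|wD\xi\|^2\lesssim\varepsilon^2\Big(w\ell^2+\sum_{|k|>\ell}|k|^{-2\nu-2}\Big)\lesssim\varepsilon^2\ell^{-2\nu}\log n.$$

The Gaussian field $\xi$ is stationary. Take $w\alpha=C_3\varepsilon\ell^{-\nu}\log n$, with $C_3=C_3(\nu,\mu)$ large. Then $\|D\xi\|_\infty\le\alpha/2$, except with probability at most $4n^{-4\nu-6}$.

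On this event all entries of $D\xi$ lie in the quadratic part of the potential, so $A^TA\xi+\nabla\Phi_{\rm b}(\xi)=A^T\eta$. Expanding around $\xi$ gives

$$J(\xi+v)=\text{const}+\tfrac12\|A(v-x)\|^2+\tfrac\omega2\|Dv\|^2+\mathcal D(v).$$

Here $\mathcal D(v)$ is the first-order Taylor remainder of the two $\Psi_{w,\alpha}$ terms, and $0\le\mathcal D(v)\le2w\alpha\,\mathrm{TV}(v)$.

Compare $\hat v=\hat x-\xi$ with $u=\Pi_{<m}x$. By Lemma 4.1 and the definition of $\Lambda$,

$$\|A(u-x)\|^2\lesssim m^{-1-2\nu},\qquad\|Du\|^2\lesssim\sum_{j\le\log_2m}4^j2^{-j}\lesssim m,\qquad\mathrm{TV}(u)\le\Lambda.$$

Together with (4.3), these give $\|A(\hat v-x)\|^2+\omega\|D\hat v\|^2\lesssim m^{-1-2\nu}$. Hence $\langle L_0(\hat v-u),\hat v-u\rangle\lesssim m^{-1-2\nu}$, and (4.4) yields $\|\hat v-u\|^2\lesssim1/m$. Thus $\|\hat x-x\|^2\lesssim\|\xi\|^2+1/m$ on the event considered.

Finally, $J(\hat x)\le J(0)$ and (4.4) always give $\|\hat x\|\lesssim m^\nu\|b\|$. Since $\sigma=n\varepsilon\le n$, we have $(\mathbb E\|\hat x-x\|^4)^{1/2}\lesssim n^{2\nu+2}$. The exceptional event therefore contributes $O(1/n)$, and $\mathcal R(\Phi_{\rm b})\lesssim1/m$. □

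We remark that, in the continuous white noise model, the minimax squared error for bounded images of bounded variation is $\varepsilon^{1/(1+\nu)}$ up to logarithms [9]. The range in (a) reaches this rate up to logarithms, subject to $R\ge C/n$. For $\nu=0$, the hypotheses in (b) reduce to $C\varepsilon\log^3n\le R\le\varepsilon^{2/3}$. Setting $R=n^{-\vartheta}$ in Theorems 3.1 and 4.1 now gives the table in Section 1.

Choice (a) fits the half-quadratic framework. For $\varphi(t)=\sqrt{1+t^2}-1$, the dual potential is $\psi(z)=(z+1/z)/2-1$ on $z>0$, and $\psi''>0$. The quadratic term needs no auxiliary variable and is simply added to $H_{11}$.

Take the constraint preconditioner with Schur complement $S=L$. By Theorem 2.1(c), the eigenvalues of $M^{-1}H$ lie in $[1/(1+C\Gamma),1]$ whenever $z$ is optimal for $y$. At such points PCG reduces the energy norm of the error by a fixed factor in $O(\sqrt{1+\Gamma})$ steps. Each step uses $O(\log n)$ fast Fourier transforms.

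## 5. Concluding remarks

We have shown that, under the assumptions of Section 2, accuracy alone limits what circulant-based constraint preconditioners can achieve. Where Theorems 3.1 and 4.1 both apply and $\Gamma\ge1$, the optimal condition number is of order $\Gamma^2$ for first-order differences and of order $\Gamma$ over all admissible regularizers. In particular, for small errors $R\ge1/n$, a uniformly bounded condition number allows only a constant-factor gain over the rate of linear filtering.

These results are asymptotic, and the lower bounds concern spectra rather than the iteration count of a particular PCG run. They do not cover regularization parameters chosen from the data. Nor do they cover Schur complements far from every circulant, as can arise from diagonal scaling, SSOR, or multigrid. Whether Theorem 3.1(b) is sharp for $s\ge2$, or throughout its range for $s=1$ and $\nu>0$, remains open.

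## References

[1] Z.-J. Bai, M. Donatelli, and S. Serra-Capizzano, *Fast preconditioners for total variation deblurring with anti-reflective boundary conditions*, arXiv:1011.5964.

[2] Z.-Z. Bai, Y.-M. Huang, and M.K. Ng, *Block-triangular preconditioners for systems arising from edge-preserving image restoration*, J. Comput. Math., 28 (2010), pp. 848–863.

[3] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, and X. Yang, *Preconditioned iterative methods for algebraic systems from multiplicative half-quadratic regularization image restorations*, Numer. Math. Theor. Meth. Appl., 3 (2010), pp. 461–474.

[4] J.J. Bruer, J.A. Tropp, V. Cevher, and S.R. Becker, *Designing statistical estimators that balance sample size, risk, and computational cost*, IEEE J. Sel. Topics Signal Process., 9 (2015), pp. 612–624.

[5] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, arXiv:1903.10603.

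[6] R.H. Chan, T.F. Chan, and C.-K. Wong, *Cosine transform based preconditioners for total variation deblurring*, IEEE Trans. Image Process., 8 (1999), pp. 1472–1478.

[7] V. Chandrasekaran and M.I. Jordan, *Computational and statistical tradeoffs via convex relaxation*, Proc. Natl. Acad. Sci. USA, 110 (2013), pp. E1181–E1190.

[8] R.R. Coifman and D.L. Donoho, *Translation-invariant de-noising*, in Wavelets and Statistics, Springer, New York, 1995, pp. 125–150.

[9] M. del Álamo and A. Munk, *Total variation multiscale estimators for linear inverse problems*, arXiv:1905.08515.

[10] D.L. Donoho, *Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995), pp. 101–126.

[11] D.L. Donoho and I.M. Johnstone, *Minimax estimation via wavelet shrinkage*, Ann. Statist., 26 (1998), pp. 879–921.

[12] D. Geman and G. Reynolds, *Constrained restoration and the recovery of discontinuities*, IEEE Trans. Pattern Anal. Machine Intelligence, 14 (1992), pp. 367–383.

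[13] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, in Proc. 29th Conference on Learning Theory, 2016, pp. 1115–1146.

[14] M. Nikolova and M.K. Ng, *Analysis of half-quadratic minimization methods for signal and image recovery*, SIAM J. Sci. Comput., 27 (2005), pp. 937–966.

[15] V. Sadhanala, Y.-X. Wang, and R.J. Tibshirani, *Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers*, arXiv:1605.08400.

[16] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 431–439.

[17] C.M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[18] C. Vonesch and M. Unser, *A fast thresholded Landweber algorithm for wavelet-regularized multidimensional deconvolution*, IEEE Trans. Image Process., 17 (2008), pp. 539–549.
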